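\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TP}{\mathbb{R}^d\!/\mathbb{R}\mathbf{1}}

\title{Tropical Support Vector Machines\\ and a Short Proof of their Margin Formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phylogenetic trees can be encoded as points of the tropical projective torus, where a tropical support vector machine (SVM) classifies them with a tropical hyperplane. Tang, Wang and Yoshida solved the hard margin linear programming problem in which each of two categories has a prescribed largest and second largest coordinate. They gave feasibility criteria and optimal values in four cases, with a separate proof for each case. We prove all of these results by one short argument without case distinctions. Raising every coordinate of the normal vector as far as possible turns the constraints into an interval for a single real parameter. Comparing the two ends of this interval gives the feasibility criterion, the optimal value and an explicit optimal hyperplane. The four known theorems follow by substitution.
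\end{abstract}

\section{Introduction}\label{sec:intro}

A phylogenomic study produces one tree for each of many genes, and a basic task is to tell two samples of such trees apart. For Euclidean data one would use a support vector machine (SVM), that is, a separating hyperplane lying as far from the data as possible. Trees call for a different geometry. Speyer and Sturmfels \cite{SS} identified tree space with a tropical Grassmannian, which suggests separating trees by tropical hyperplanes.

Tropical SVMs go back to G\"artner and Jaggi \cite{GJ}. Building on their work, Tang, Wang and Yoshida \cite{TWY} wrote the hard margin tropical SVM as a linear programming problem (see \eqref{lp0}--\eqref{lp3}). It depends on two indices for each data point, which prescribe the positions of the largest and the second largest coordinate. Their main result \cite[Theorems 4.15--4.18]{TWY} treats indices that are constant on each category. It says exactly when the problem is feasible and gives the optimal margin.\footnote{Theorem numbers and descriptions of proofs in \cite{TWY} refer to the arXiv version, which is the one we consulted.} There are four theorems, according to which indices coincide. Each is proved separately, in four stages: necessity of the criterion, its sufficiency, upper bounds on the margin, and attainment of the least bound. The last stage splits further into three subcases in the first theorem and two in the second.

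Later work includes the survey \cite{Y} and the generalization bounds of \cite{YTMM}. Zero-sum games were applied to tropical regression in \cite{AGQS}, and related work on tropical SVMs by Allamigeon, Bo\"it\'e, Gaubert and Molfessis is announced in \cite{G}. We know of no other proof of the four theorems.

Here we show that the criterion and the formula of the first theorem hold in every case, once two of its constants are allowed to be $+\infty$ (see Theorem \ref{thm:main}). The proof is a single chain of equivalences, which replaces all four stages in all four cases and quotes no other result. The theorems of \cite{TWY} are then recovered in their original form (see Theorems \ref{thm:1}--\ref{thm:4}).

Several ingredients are not new. The constants $A,\ldots,F$ come from \cite[Theorem 4.15]{TWY}, and the feasibility part of its proof already confines our parameter $t$ to an interval. Testing a system on the greatest vector allowed by its upper bounds is the ``principal solution'' device of max-plus algebra \cite{CG,B}. Comparing lower and upper bounds on one variable is a step of Fourier--Motzkin elimination. What we add is to carry the margin through the elimination, and to use one formula for the normal vector that stays valid when indices coincide.

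Section \ref{sec:basics} fixes the tropical notation. Section \ref{sec:hard} states the linear programming problem and solves it, and Section \ref{sec:cases} lists the four theorems of \cite{TWY}. Section \ref{sec:discussion} compares the proof with a graph-theoretic approach and poses a problem. The substitutions giving Theorems \ref{thm:1}--\ref{thm:4} are written out in Appendix \ref{app}.

\section{Tropical Basics}\label{sec:basics}

We work in the \emph{tropical projective torus} $\TP$, where $d\ge2$ and $\mathbf 1=(1,\ldots,1)$. Differences $x_k-x_l$ of coordinates are well defined on this space. An equidistant tree with $N$ leaves gives a point of it, with $d=\binom N2$, by listing the distances between its leaves.

\begin{definition}[Tropical Distance]
For $x,y\in\TP$, put
\[
d_{\rm tr}(x,y)=\max_l\{x_l-y_l\}-\min_l\{x_l-y_l\}.
\]
\end{definition}

\begin{definition}[Tropical Hyperplane and Sectors]
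Let $\omega\in\R^d$. The \emph{open sector} $S^i_\omega$ consists of those $x\in\TP$ for which the $i$th coordinate of $x+\omega$ exceeds all the others. The points in no open sector form the \emph{tropical hyperplane} $H_\omega$ with \emph{normal vector} $\omega$.
\end{definition}

The distance from $x$ to $H_\omega$ equals the largest coordinate of $x+\omega$ minus the second largest \cite[Lemma 2.1 and Corollary 2.3]{GJ}. This fact motivates the problem below, but our proofs do not use it.

\section{Tropical SVMs}\label{sec:svm}

Throughout, $P$ and $Q$ are disjoint, finite, non-empty subsets of $\TP$. They need not have the same size, and we do not assume that they can be separated. We fix indices $i_P,j_P,i_Q,j_Q\in\{1,\ldots,d\}$ subject only to the standing assumptions of \cite{TWY},
\begin{equation}\label{eq:ind}
i_P\ne j_P,\qquad i_Q\ne j_Q,\qquad i_P\ne i_Q.
\end{equation}
The pair $(i(\xi),j(\xi))$ stands for $(i_P,j_P)$ if $\xi\in P$, and for $(i_Q,j_Q)$ if $\xi\in Q$.

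\subsection{Hard Margin}\label{sec:hard}

The hard margin tropical SVM is the linear programming problem
\begin{align}
&\max_{(z;\omega)\in\R^{d+1}}\ z \label{lp0}\\
\text{s.t.}\quad
&\forall \xi\in P\cup Q,\quad z+\omega_{j(\xi)}-\omega_{i(\xi)}\le \xi_{i(\xi)}-\xi_{j(\xi)}, \label{lp1}\\
&\forall \xi\in P\cup Q,\quad \omega_{j(\xi)}-\omega_{i(\xi)}\le \xi_{i(\xi)}-\xi_{j(\xi)}, \label{lp2}\\
&\forall \xi\in P\cup Q,\ \forall l\ne i(\xi),j(\xi),\quad \omega_l-\omega_{j(\xi)}\le \xi_{j(\xi)}-\xi_l. \label{lp3}
\end{align}
Thus $\xi+\omega$ has its largest coordinate at $i(\xi)$ and its second largest at $j(\xi)$, and the gap between them is at least the \emph{margin} $z$.

\begin{definition}[Data Constants]\label{def:const}
Define $u,v\in(\R\cup\{+\infty\})^d$ by $u_{i_P}=v_{i_Q}=+\infty$ and
\[
u_l=\min_{p\in P}\{p_{j_P}-p_l\}\quad(l\ne i_P),\qquad
v_l=\min_{q\in Q}\{q_{j_Q}-q_l\}\quad(l\ne i_Q).
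\]
Put
\[
\begin{array}{lll}
A=\min\limits_{p\in P}\{p_{i_P}-p_{j_P}\},\qquad & B=u_{i_Q},\qquad & C=u_{j_Q},\\[2ex]
D=\min\limits_{q\in Q}\{q_{i_Q}-q_{j_Q}\},\qquad & E=v_{i_P},\qquad & F=v_{j_P}.
\end{array}
\]
\end{definition}

By \eqref{eq:ind}, we have $u_{j_P}=v_{j_Q}=0$, and $A,B,D,E$ are real. Only $C$ and $F$ can be $+\infty$. In particular, the number
\begin{equation}\label{eq:zstar}
z^*=\min\Bigl\{A+C+E,\ \ B+D+F,\ \ \tfrac12(A+B+D+E)\Bigr\}
\end{equation}
is real.

\begin{theorem}\label{thm:main}
The problem \eqref{lp0}--\eqref{lp3} is feasible if and only if $C+F\ge0$ and $z^*\ge0$. In that case its optimal value is $z^*$, and an optimal normal vector is
\[
\omega^*_l=\min\{u_l,\ t^*+v_l\}\quad(1\le l\le d),\qquad\text{where } t^*=\min\{C,\ B+D-z^*\}.
\]
\end{theorem}

\begin{proof}
Constraint \eqref{lp2} is \eqref{lp1} with $z=0$, so a feasible solution stays feasible when $z$ is replaced by $0$. It therefore suffices to decide which $z\ge0$ occur in feasible solutions. Fix $z\ge0$. Then \eqref{lp2} follows from \eqref{lp1}.

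Adding a constant to all coordinates of $\omega$ changes nothing, so we may take $\omega_{j_P}=0$. Write $t$ for $\omega_{j_Q}$. Since the inequality in \eqref{lp3} is trivially true for $l=j(\xi)$, the constraints \eqref{lp1} and \eqref{lp3} become
\begin{gather}
\omega_{j_P}=0,\qquad \omega_{j_Q}=t,\qquad \omega_{i_P}\ge z-A,\qquad \omega_{i_Q}\ge t+z-D, \label{eq:four}\\
\omega_l\le w_l:=\min\{u_l,\ t+v_l\}\qquad(1\le l\le d). \label{eq:upper}
\end{gather}
The vector $w$ is real because $i_P\ne i_Q$. If $\omega$ satisfies \eqref{eq:four} and \eqref{eq:upper}, then so does $w$. Indeed, raising $\omega$ to $w$ preserves the two lower bounds, and it does not move $\omega_{j_P}$ or $\omega_{j_Q}$, since $w_{j_P}\le u_{j_P}=0$ and $w_{j_Q}\le t+v_{j_Q}=t$. So for a given $t$ there is a solution if and only if $w$ satisfies \eqref{eq:four}. By Definition \ref{def:const},
\[
w_{j_P}=\min\{0,\ t+F\},\qquad w_{j_Q}=\min\{C,\ t\},\qquad w_{i_P}=t+E,\qquad w_{i_Q}=B.
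\]
Hence $w$ satisfies \eqref{eq:four} if and only if
\begin{equation}\label{eq:interval}
\max\{-F,\ z-A-E\}\ \le\ t\ \le\ \min\{C,\ B+D-z\}.
\end{equation}
Both ends of \eqref{eq:interval} are real. Such a $t$ exists exactly when each of the two lower bounds is at most each of the two upper bounds, that is, when $C+F\ge0$ and $z\le z^*$. This gives the criterion and the optimal value. For $z=z^*$, the right end of \eqref{eq:interval} is $t^*$, and the corresponding $w$ is $\omega^*$.
\end{proof}

\begin{remark}
The four coordinates in \eqref{eq:four} need not be distinct. If two indices coincide, then two of the conditions concern the same coordinate of $w$, and both are still tested. For instance, $j_P=j_Q$ gives $C=F=0$, and \eqref{eq:interval} forces $t=0$, as it should.
\end{remark}

\begin{example}
The four trees of \cite[Example 4.11]{TWY} give
\begin{align*}
P&=\{(4,10,20,10,20,20),\ (8,16,20,16,20,20)\},\\
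Q&=\{(2,20,20,20,20,10),\ (6,20,20,20,20,18)\},
\end{align*}
with $(i_P,j_P,i_Q,j_Q)=(5,6,4,2)$. Here
\[
u=(12,4,0,4,+\infty,0),\qquad v=(14,0,0,+\infty,0,2),
\]
and $(A,B,C,D,E,F)=(0,4,4,0,0,2)$. So $z^*=\min\{4,6,2\}=2$, $t^*=2$ and $\omega^*=(12,2,0,4,2,0)$. The solver used in \cite{TWY} returned the same margin, and a normal vector that differs from ours only in having a smaller first coordinate.
\end{example}

\subsection{The Four Cases}\label{sec:cases}

Under \eqref{eq:ind}, exactly one of the following holds:
\begin{itemize}
\item[] ({\bf Case 1}). No two of $i_P,j_P,i_Q,j_Q$ are equal.
\item[] ({\bf Case 2}). Exactly one of the equalities $i_P=j_Q$ and $i_Q=j_P$ holds.
\item[] ({\bf Case 3}). Both of these equalities hold.
\item[] ({\bf Case 4}). $j_P=j_Q$.
\end{itemize}
In these cases Theorem \ref{thm:main} specializes to the four theorems of Tang, Wang and Yoshida (see Appendix \ref{app}). In the second one we rename three constants to avoid a clash with Definition \ref{def:const}.

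\begin{theorem}[Theorem 4.15 in \cite{TWY}]\label{thm:1}
In Case 1, the problem \eqref{lp0}--\eqref{lp3} is feasible exactly when
\[
\max\{-F,\ -A-E\}\le\min\{D+B,\ C\}.
\]
Its optimal value is then $\min\{A+C+E,\ D+B+F,\ \frac12(A+B+D+E)\}$.
\end{theorem}

\begin{theorem}[Theorem 4.16 in \cite{TWY}]\label{thm:2}
\leavevmode
\begin{itemize}
\item[(i)] Let $i_P=j_Q$ and $i_Q\ne j_P$, and put
\[
\begin{array}{ll}
A'=\min\limits_{p\in P}\{p_{i_P}-p_{j_P}\},\qquad & A_0=\min\limits_{\xi\in P\cup Q}\{\xi_{i_P}-\xi_{j_P}\},\\[2ex]
B_0=\min\limits_{p\in P}\{p_{j_P}-p_{i_Q}\},\qquad & C_0=\min\limits_{q\in Q}\{q_{i_Q}-q_{i_P}\}.
\end{array}
\]
The problem \eqref{lp0}--\eqref{lp3} is feasible exactly when $A_0+B_0+C_0\ge0$. Its optimal value is then $\min\{A_0+B_0+C_0,\ \frac12(A'+B_0+C_0)\}$.
\item[(ii)] If $i_Q=j_P$ and $i_P\ne j_Q$, the same holds with $P$ and $Q$ exchanged throughout.
\end{itemize}
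\end{theorem}

\begin{theorem}[Theorem 4.17 in \cite{TWY}]\label{thm:3}
Let $i_P=j_Q=k_1$ and $i_Q=j_P=k_2$. The problem \eqref{lp0}--\eqref{lp3} is feasible exactly when
\[
\max_{p\in P}\{p_{k_2}-p_{k_1}\}\le\min_{q\in Q}\{q_{k_2}-q_{k_1}\}.
\]
Its optimal value is then
\[
\frac12\Bigl(\min_{p\in P}\{p_{k_1}-p_{k_2}\}+\min_{q\in Q}\{q_{k_2}-q_{k_1}\}\Bigr).
\]
\end{theorem}

\begin{theorem}[Theorem 4.18 in \cite{TWY}]\label{thm:4}
Let $j_P=j_Q=j$. The problem \eqref{lp0}--\eqref{lp3} is feasible exactly when
\[
\max_{q\in Q}\{q_{i_P}-q_j\}\le\min_{p\in P}\{p_{i_P}-p_j\}
\quad\text{and}\quad
\max_{p\in P}\{p_{i_Q}-p_j\}\le\min_{q\in Q}\{q_{i_Q}-q_j\}.
\]
Its optimal value is then
\[
\min\Bigl\{\min_{p\in P}\{p_{i_P}-p_j\}+\min_{q\in Q}\{q_j-q_{i_P}\},\ \
\min_{q\in Q}\{q_{i_Q}-q_j\}+\min_{p\in P}\{p_j-p_{i_Q}\}\Bigr\}.
\]
\end{theorem}

\section{Discussion}\label{sec:discussion}

The interval \eqref{eq:interval} explains the shape of all four theorems. Two lower bounds and two upper bounds give four comparisons. One of them does not involve the margin, and the other three are the terms of \eqref{eq:zstar}. Coincidences among the indices turn some of the constants into $0$ or $+\infty$.

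There is also a route through graph theory. For fixed $z$, the constraints \eqref{lp1}--\eqref{lp3} bound differences of coordinates. By a theorem of Gallai, such a system is solvable exactly when the associated weighted digraph has no negative cycle (see \cite[Lemma 1]{JL}). That route needs Gallai's theorem and then a list of the cycles, which depends on how the indices coincide. The proof of Theorem \ref{thm:main} needs neither. On the other hand, the cycle criterion also applies to indices that vary from point to point, whereas our reduction to one parameter uses the fact that $j(\xi)$ takes at most two values.

We have not treated the soft margin problems of \cite[Section 4.2]{TWY}. There the bounds \eqref{eq:upper} may be violated at a cost, so the argument does not apply as it stands.

\begin{problem}
For indices that are constant on each category, is there a single explicit formula, analogous to \eqref{eq:zstar}, for the optimal value of the soft margin tropical SVM?
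\end{problem}

\appendix
\section{Technical Details}\label{app}

Each proof substitutes the constants of Definition \ref{def:const} into Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:1}}
Here $C=\min_{p\in P}\{p_{j_P}-p_{j_Q}\}$ and $F=\min_{q\in Q}\{q_{j_Q}-q_{j_P}\}$, so $A,\ldots,F$ are exactly the constants of \cite[Theorem 4.15]{TWY}. The four comparisons in the stated criterion say that $C+F\ge0$ and $z^*\ge0$, and the stated value is $z^*$. \qed

\subsection{Proof of Theorem \ref{thm:2}}
In part (i) we have $C=+\infty$ and $E=0$, so
\[
z^*=\min\{F+B+D,\ \tfrac12(A+B+D)\}.
\]
Also $F=\min_{q\in Q}\{q_{i_P}-q_{j_P}\}$, so $(A',A_0,B_0,C_0)=(A,\min\{A,F\},B,D)$. Hence $z^*\ge0$ is equivalent to $A_0+B_0+C_0\ge0$. When this holds, $A+B+D\ge\frac12(A+B+D)$, so replacing $F$ by $\min\{A,F\}$ in the displayed minimum leaves its value unchanged. Part (ii) follows because \eqref{eq:ind}--\eqref{lp3} are symmetric in $P$ and $Q$. \qed

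\subsection{Proof of Theorem \ref{thm:3}}
Here $C=F=+\infty$ and $B=E=0$. So $z^*=\frac12(A+D)$, and the criterion is $-A\le D$. \qed

\subsection{Proof of Theorem \ref{thm:4}}
Here $C=F=0$, so the third term of \eqref{eq:zstar} is the mean of the first two. Hence $z^*=\min\{A+E,\ D+B\}$, and the criterion is $-E\le A$ and $-B\le D$. \qed

\end{document}
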